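# Sharp Budgets for Forgetting and Swing-by in Concept Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A network that is learning to compose concepts can get worse on an unseen composition before it gets better. Yang et al. (2025) call this Swing-by. They explain it with a symmetric two-layer linear model on the structured identity mapping (SIM) task, in a regime where each of $s$ concepts is learned once. We ask how much progress training can undo outside that regime. For gradient flow from any initialization of spectral norm at most one, we prove that the summed loss on the $k$ strongest concepts never increases, for every $k$. This is the only constraint on the order of learning and forgetting: every history that respects it occurs from arbitrarily small initialization. We then obtain exact budgets that do not depend on the signal strengths. The $k$-th strongest concept can be forgotten $k-1$ times and no more, and the supremum of the lengths of training trajectories in dimension $s$ is $s+\frac{\pi}{2}\binom s2$. The out-of-distribution loss can swing by $\binom s2$ times, each time rising by the loss of a whole concept. For equal cluster distances, no sign-symmetric initialization has an expected total rebound more than $1.72$ times as large.

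## 1 Introduction

Learning is often described as accumulation: a model acquires one concept, then another, and eventually combines them. Linear networks support this description, since they learn the modes of their data from strongest to weakest (Saxe et al., 2014). Text-conditioned diffusion models also acquire concepts in an order set by the data (Okawa et al., 2023; Park et al., 2024).

Progress on unseen compositions is less orderly. Yang et al. (2025) introduced the SIM task, in which a model fits the identity map on one Gaussian cluster per concept and is tested on the sum of the cluster means. For the model $f(U;x)=UU^\top x$, they found that the out-of-distribution (OOD) loss can fall, rise and fall again. They also exhibited three descents with three concepts and four descents with four. Their analysis assumes well-separated signals and an initial Jacobian whose entries are small and comparable. The off-diagonal entries then stay small, and a concept that has been learned stays learned. They leave the behavior beyond these assumptions open.

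In this work, we ask: **how much of what the model has learned can be undone by further training on the same data?** The decrease of the training loss says little about this. Trading a concept for a slightly stronger one changes that loss by almost nothing, and there are $2^s$ sets of concepts to trade among. The flow also has no known general solution (Golikov et al., 2026). Our approach is to write the training loss as a positive combination of $s$ nested losses and to show that their gradients never conflict. This gives three groups of results.

- **Learning histories: a complete classification.** A sequence of sets of learned concepts can occur if and only if, for every $k$, the number of learned concepts among the $k$ strongest never drops (Theorems 4.1 and 4.2).

- **Exact budgets for forgetting and path length.** The loss on the $k$-th concept rises in total by at most $k-1$ times its value at the zero model. In dimension $s$, the weights travel a distance of at most $s+\frac\pi2\binom s2$. Both constants are optimal for every choice of distinct signal strengths (Theorem 4.3).

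- **Quadratically many Swing-bys.** The OOD loss can have $\binom s2+1$ descents, with rebounds that do not shrink with the initialization (Theorem 4.4). For equal cluster distances, we match this total rebound up to a constant in expectation over any sign-symmetric initialization. For well-conditioned and polynomially separated signals, we match it up to a logarithm for every initialization (Theorem 4.5).

In summary, small initialization alone does not force concepts to be learned once and in order. How often a concept can be forgotten is determined exactly by its rank among the signals.

## 2 Preliminaries and Problem Setting

We write $[k]=\{1,\dots,k\}$ and $u_+=\max\{u,0\}$, and $e_i$ for the $i$-th coordinate vector. For a set $S$ of coordinates, $P_S=\sum_{i\in S}e_ie_i^\top$, and $P_k=P_{[k]}$. The spectral, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$. Matrices carry the trace inner product, and $\preceq$ is the positive semidefinite order.

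### 2.1 Problem Setting

**Training Set.** The SIM task has $s\ge2$ Gaussian clusters in $\mathbb R^d$, where $d\ge s$. Cluster $p$ has mean $\mu_pe_p$ with $\mu_p>0$, and every cluster has covariance $\mathrm{diag}(\sigma_1^2,\dots,\sigma_s^2,0,\dots,0)$. The population second moment is
$$A=\mathrm{diag}(a_1,\dots,a_s,0,\dots,0),\qquad a_p=\sigma_p^2+\mu_p^2/s .$$
We call $a_p$ the strength of concept $p$ and assume $a_1>\dots>a_s$. With $a_{s+1}=0$ and $g_k=a_k-a_{k+1}$, we have $A=\sum_{k=1}^sg_kP_k$.

**Loss Function.** The weights are $U\in\mathbb R^{d\times d'}$ with $d'\ge d$. Put
$$W=UU^\top,\qquad E=I-W,\qquad D=WE .$$
The training loss is $\mathcal L=\frac12\mathrm{tr}(AE^2)$. Its gradient flow is
$$\dot U=(EA+AE)U,\qquad \dot W=EAW+WAE+AD+DA. \tag{2.1}$$
This is the equation of Yang et al. up to a factor $2$ in time, which affects none of our statements. Throughout, we assume $\|U(0)\|\le1$.

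**Evaluation.** The loss at a point $x$ and its **total rebound** are
$$\ell_x(t)=\tfrac12\|E(t)x\|^2,\qquad R(x)=\int_0^\infty\big(\dot\ell_x(t)\big)_+\,dt .$$
The OOD test point is $\hat x=\sum_p\mu_pe_p$. The loss on concept $k$ is $\ell_{e_k}$. It equals $\frac12$ at $W=0$, so forgetting the concept completely contributes $\frac12$ to $R(e_k)$.

## 3 Observations on the SIM Task

For each $S\subseteq[s]$, the matrix $P_S$ is an equilibrium of (2.1) at which exactly the concepts in $S$ are learned. We begin with two families of exact solutions that join these equilibria.

### 3.1 Growth of the Weakest Concept

If $s\notin S$, then
$$W=P_S+\lambda e_se_s^\top,\qquad \dot\lambda=4a_s\lambda(1-\lambda),$$
is a solution running from $P_S$ to $P_{S\cup\{s\}}$. We call it a **growth**. The OOD loss falls along it, and the weights travel a distance $1$.

### 3.2 Exchange of Neighboring Concepts

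Suppose $j\ge2$, $j\in S$ and $j-1\notin S$. With $v=\cos\theta\,e_j+\sin\theta\,e_{j-1}$ and $0<\theta<\pi/2$,
$$W=P_{S\setminus\{j\}}+vv^\top,\qquad \dot\theta=g_{j-1}\sin\theta\cos\theta,$$
is a solution that forgets concept $j$ and learns concept $j-1$. We call it an **exchange** $j\to j-1$. The weights travel a distance $\pi/2$, and
$$2\ell_x=\text{const}-(x_j\cos\theta+x_{j-1}\sin\theta)^2. \tag{3.1}$$
If $x_jx_{j-1}>0$, the square rises from $x_j^2$ to $x_j^2+x_{j-1}^2$ and then falls to $x_{j-1}^2$. Otherwise it starts at $x_j^2$ and reaches zero. In both cases $\ell_x$ rebounds by $x_j^2/2$. At $\hat x$, every exchange is therefore a descent followed by a rebound.

### 3.3 Cascades

A **cascade** is a concatenation of growths and exchanges leading from $\emptyset$ to $[s]$. Let $n_k(S)=|S\cap[k]|$. A growth raises $n_s$ by one, an exchange $j\to j-1$ raises $n_{j-1}$ by one, and neither changes any other count. Hence every cascade contains $s$ growths and exactly $j-1$ exchanges $j\to j-1$ for each $j$. This makes $\binom s2$ exchanges in all.

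For example, take $s=3$, $\mu=(1,1,1)$ and the cascade
$$\emptyset\to\{3\}\to\{2\}\to\{1\}\to\{1,3\}\to\{1,2\}\to\{1,2,3\}.$$
The successive extreme values of $2\ell_{\hat x}$ are $3,1,2,1,2,0,1,0$. There are four descents, and the model generalizes perfectly once before it has learned all three concepts.

A cascade is not a training run, since each of its pieces takes infinite time. We show next that training runs can follow any cascade, and that no run forgets a concept more often.

## 4 Theoretical Explanation

This section states the results and explains the mechanism. The upper bounds are proved in App. B and the constructions in App. C.

### 4.1 Nested Losses and the Order of Learning

Let $L_k=\sum_{i\le k}\ell_{e_i}$ be the loss on the $k$ strongest concepts, so that $\mathcal L=\sum_kg_kL_k$.

**Theorem 4.1.** *For every $k\in[s]$, the loss $L_k$ is nonincreasing during training.*

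The reason is that $\langle\nabla L_k,\nabla L_l\rangle\ge0$ for all $k,l$ whenever $\|U\|\le1$ (Lemma B.2). Descending on a positive combination of these losses therefore descends on all of them.

Call a sequence of distinct sets $\emptyset=S_0,S_1,\dots,S_m\subseteq[s]$ a **learning history** if, for every $\varepsilon>0$, some training run has times $0=t_0<\dots<t_m$ with $\|W(t_i)-P_{S_i}\|<\varepsilon$ for all $i$. The condition at $t_0$ makes the initialization small.

**Theorem 4.2.** *Such a sequence is a learning history if and only if $n_k(S_0)\le n_k(S_1)\le\dots\le n_k(S_m)$ for every $k\in[s]$.*

Thus concepts can be learned in any order, and a concept can be lost only in return for a stronger one. The set of histories depends on the ranking of the signals and not on their sizes.

### 4.2 Exact Budgets for Forgetting and Path Length

**Theorem 4.3.** *Every training run satisfies the following.*

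1. *For each $k\in[s]$, $R(e_k)\le\frac{k-1}{2}$.*
2. *If $d=s$, then*
$$\int_0^\infty\|\dot U\|_F\,dt\le s+\frac\pi2\binom s2 .$$
*For any $d$, the length is at most $\frac\pi2\binom{s+1}2$.*

*For every $a_1>\dots>a_s>0$ and every $\varepsilon>0$, a single run with $\|U(0)\|<\varepsilon$ comes within $\varepsilon$ of all the bounds in part 1 and, if $d=s$, of the displayed bound in part 2.*

Part 1 follows from $\ell_{e_k}=L_k-L_{k-1}$. For part 2, we show that $\nabla L_k$ can be small only when $2L_k$ is close to an integer (Lemma B.3). While $2L_k$ passes from one integer to the next, its gradient moves the weights by at most $\pi/2$. This is exactly the length of an exchange.

### 4.3 Swing-by of the OOD Loss

**Theorem 4.4.** *For every $\varepsilon>0$ there is a nonempty open set of initializations with $\|U(0)\|<\varepsilon$ for which $\ell_{\hat x}$ has $\binom s2+1$ descents separated by $\binom s2$ rebounds. For each $j$, at least $j-1$ of these rebounds have height at least $\mu_j^2/2-\varepsilon$, and*
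$$R(\hat x)\ge\frac12\sum_{j=1}^s(j-1)\mu_j^2-\varepsilon. \tag{4.1}$$
*The set can be chosen so that (4.1) also holds after any change of signs of the coordinates of $\hat x$.*

A random initialization is **sign-symmetric** if changing the sign of any row of $U(0)$ preserves its law. Independent symmetric entries conditioned on $\|U(0)\|\le1$ are an example, but independence is not required. Define
$$\bar R=\frac12\sum_{k<s}k\,(\mu_{k+1}^2-\mu_k^2)_+,\qquad \kappa=\frac{a_1}{a_s},\qquad \Lambda=1+\log\frac{a_1-a_s}{\min_{k<s}g_k}.$$

**Theorem 4.5.**

1. *For a sign-symmetric initialization, the averaged curve $t\mapsto\mathbb E\,\ell_{\hat x}(t)$ has total rebound at most $\bar R$. This constant is optimal.*
2. *For a sign-symmetric initialization, $\mathbb E\,R(\hat x)\le\bar R+0.86\binom s2\max_p\mu_p^2$.*
3. *For every initialization and every $x$ supported on $[s]$, $R(x)\le1.21\binom s2\|x\|^2$.*
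4. *If $d=s$, then for every initialization and every $x$, $R(x)\le6\sqrt\kappa\,\Lambda\,s\,\|x\|^2$.*

**Total Size of the Swing-bys.** Suppose all $\mu_p$ are equal, so that the strengths differ through the $\sigma_p$. Measure rebounds in units of $\frac12\|\hat x\|^2$, the test loss of the zero model. Randomizing the row signs in Theorem 4.4 and applying part 2 gives
$$0.5\,(s-1)\le\sup\frac{\mathbb E\,R(\hat x)}{\frac12\|\hat x\|^2}\le0.86\,(s-1),$$
where the supremum is over sign-symmetric initializations. In particular, the largest possible expected number of concept-sized Swing-bys has order $s^2$. If $d=s$, $\kappa$ is bounded and the gaps are at least $a_1s^{-O(1)}$, part 4 gives $O(s\log s)$ in the same units for every individual run.

**Averaging over Seeds.** By part 1, the averaged loss is monotone whenever $\mu_1\ge\dots\ge\mu_s$. It can swing by exactly when diversity overturns the order of the cluster distances, that is, when $a_k>a_{k+1}$ but $\mu_k<\mu_{k+1}$ for some $k$.

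**Remark on Initialization.** The constructions are worst-case statements. Their open sets have positive probability under Gaussian initialization, but we do not claim that this probability is appreciable. Off-diagonal entries reach size about $\frac12$ during an exchange, so these runs lie outside the regime analyzed by Yang et al.

**Remark on Failure Modes.** If $W(0)\succ0$, all forgetting is temporary. Indeed, $\frac{d}{dt}\log\det W=4\,\mathrm{tr}(AE)\ge8\mathcal L$ and $\det W\le1$, so the nonincreasing loss $\mathcal L$ tends to zero.

**Remark on Existing Work.** When $W$ is exactly a projection, (2.1) is the classical Riccati flow on a Grassmannian. Its Schubert cells, which are ordered by the condition in Theorem 4.2, and its exchange orbits are known (Shayman, 1986; Kunin et al., 2019). A run from a small nonzero initialization never lies on a Grassmannian. The new ingredients are two gradient inequalities valid on the whole set $\|U\|\le1$, and transversality in the full space of symmetric matrices.

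## 5 Conclusion

We have determined which learning histories the symmetric two-layer model can have on the SIM task, how often it can forget each concept, and how far its weights can travel. All three answers come from nested losses that decrease together, and cascades show that all three are sharp. Cascades also produce quadratically many Swing-bys. The exact worst-case rebound at a fixed composite test point remains open (App. D).

## A Related Work

**Non-monotonic Generalization.** Heckel and Yilmaz (2021) and Olmin and Lindsten (2024) explain epoch-wise double descent by superposing the error curves of separate modes. Gusev et al. (2026) study non-monotonic accuracy at vanishing initialization. The closest work is Yang et al. (2025), whose task and model we use. Our upper bounds cover the coupled dynamics for all time and involve no limit in the initialization.

**Learning Dynamics of Linear Networks.** Equation (2.1) is the learning rule of Xu (1993) for a weight-tied linear autoencoder. Critical points and convergence of linear autoencoders are studied by Baldi and Hornik (1989), Kunin et al. (2019) and Bah et al. (2019), and large-system limits by Golikov et al. (2026). The saddle-to-saddle descriptions of Jacot et al. (2021) and Martin et al. (2026) add modes one at a time. Pesme and Flammarion (2023) show that coordinates of a diagonal network can also be deactivated. Since any second-moment matrix can be diagonalized, Theorems 4.1–4.3 apply to weight-tied linear autoencoders on any data with distinct nonzero eigenvalues.

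**Monotone Quantities and Path Length.** The order in Theorem 4.2 is that of Gale (1968). The idea of using partial traces as Lyapunov functions comes from the Toda flow (Tomei, 1984), whose connections follow the related Bruhat order (Chernyakov et al., 2014). Bounding length by the smallest gradient on each level set goes back to Łojasiewicz. D'Acunto and Kurdyka (2021) use this method for arbitrary polynomials, and their bound is exponential in the number of parameters. We apply it separately to each $L_k$. The bounds of Gupta et al. (2021) require conditions such as a Polyak–Łojasiewicz inequality or quasiconvexity, which fail here because of the saddles.

## B Proofs and Calculations

### B.1 Two Gradient Inequalities

**Lemma B.1 (Invariance).** *Along any symmetric solution $W(t)$ of (2.1), the matrices $W$ and $E$ keep their numbers of positive, negative and zero eigenvalues. In particular, training runs exist for all time and satisfy $0\preceq W\preceq I$.*

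*Proof.* We have $\dot W=MW+WM$ with $M=EA+AE$, and $\dot E=M'E+EM'$ with $M'=-(WA+AW)$. Hence $W(t)$ is congruent to $W(0)$, and $E(t)$ to $E(0)$, through the fundamental matrices of $M$ and $M'$. ∎

If $0\prec W\prec I$ and $\phi$ is smooth on $(0,1)$, then (2.1) gives
$$\frac d{dt}\mathrm{tr}\,\phi(W)=4\,\mathrm{tr}\big(AD\phi'(W)\big). \tag{B.1}$$
Lengths and rebounds on a finite time interval depend continuously on $U(0)$. We may therefore assume $0\prec W\prec I$ when proving upper bounds for them.

For a symmetric matrix $M$, let
$$G[M]=-\nabla_U\tfrac12\mathrm{tr}(ME^2)=(EM+ME)U,\qquad G_k=G[P_k].$$
Then $\dot U=\sum_{k=1}^sg_kG_k$. Expanding the product gives
$$\langle G[M],G[M']\rangle=2\,\mathrm{tr}(MDM'E)+\mathrm{tr}(MWM'E^2)+\mathrm{tr}(MEDM'). \tag{B.2}$$

**Lemma B.2 (Nested Gradients Do Not Conflict).** *If $\|U\|\le1$ and $P_kx=x$, then $\langle G[xx^\top],G_k\rangle\ge0$. Consequently $\langle G_l,G_k\rangle\ge0$ for all $k,l$.*

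*Proof.* Put $p=P_kEx$ and $q=P_kE^2x$. Since $D=E-E^2$ and $P_kx=x$, the three terms of (B.2) are
$$2\langle p-q,p\rangle,\qquad x^\top E^2x-\langle p,q\rangle,\qquad x^\top(E^2-E^3)x .$$
Their sum is $2\|p\|^2-3\langle p,q\rangle+x^\top(2E^2-E^3)x$. Moreover,
$$2\|p\|^2-3\langle p,q\rangle=\tfrac94\|p-q\|^2-\tfrac14\|p-3q\|^2\ge-\tfrac14\|(E-3E^2)x\|^2 .$$
Therefore
$$\langle G[xx^\top],G_k\rangle\ge\tfrac14x^\top(7E^2+2E^3-9E^4)x=\tfrac14x^\top E^2(I-E)(7I+9E)x\ge0 .$$
For the last claim, assume $l\le k$ and sum over $x=e_1,\dots,e_l$. ∎

**Lemma B.3 (Lower Bounded Gradient).** *If $\|U\|\le1$ and $r$ is the fractional part of $2L_k$, then $\|G_k\|_F^2\ge r(1-r)$.*

*Proof.* Let $B$, $D_1$ and $N$ be the leading $k\times k$ blocks of $W$, $D$ and $E^2$. They are positive semidefinite, and $B+D_1+N=I$. By (B.2) and $ED\succeq0$,
$$\|G_k\|_F^2\ge2\,\mathrm{tr}\big(D_1(D_1+N)\big)+\mathrm{tr}(BN)\ge\mathrm{tr}\big((D_1+B)N\big)=\sum_i\nu_i(1-\nu_i),$$
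where $\nu_i\in[0,1]$ are the eigenvalues of $N$.

The last sum is the variance of a sum $Z$ of independent Bernoulli variables with means $\nu_i$. Here $\mathbb EZ=\mathrm{tr}\,N=2L_k$. With $m=\lfloor2L_k\rfloor$, integrality of $Z$ gives
$$0\le\mathbb E[(Z-m)(Z-m-1)]=\mathrm{Var}\,Z-r(1-r).\qquad∎$$

### B.2 Proof of Theorem 4.1 and the Upper Bounds in Theorem 4.3

By Lemma B.2,
$$-\dot L_k=\sum_lg_l\langle G_k,G_l\rangle\ge g_k\|G_k\|_F^2. \tag{B.3}$$
This proves Theorem 4.1. With $L_0=0$, it also gives $(\dot\ell_{e_k})_+=(\dot L_k-\dot L_{k-1})_+\le-\dot L_{k-1}$. Hence $R(e_k)\le L_{k-1}(0)\le(k-1)/2$.

Now put $u=2L_k\in[0,k]$, and let $r$ be its fractional part. Where $u$ is not an integer, (B.3) and Lemma B.3 give
$$g_k\|G_k\|_F\le\frac{-\dot u}{2\sqrt{r(1-r)}} .$$
At almost every time where $u$ is an integer we have $\dot u=0$, so $G_k=0$ by (B.3). Since $u$ is monotone and $\int_0^1\frac{dr}{2\sqrt{r(1-r)}}=\frac\pi2$,
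$$\int_0^\infty g_k\|G_k\|_F\,dt\le\frac\pi2\,k. \tag{B.4}$$
Summing over $k\le s$ bounds the length by $\frac\pi2\binom{s+1}2$.

If $d=s$, the term $k=s$ can be improved. Here $G_s=2EU$ and $g_s=a_s$, so (B.1) gives
$$g_s\|G_s\|_F=2a_s\|EW^{1/2}\|_F\le2a_s\,\mathrm{tr}(EW^{1/2})\le2\,\mathrm{tr}(AEW^{1/2})=\frac d{dt}\mathrm{tr}\,W^{1/2}.$$
This integrates to at most $s$. Adding (B.4) for $k<s$ gives $s+\frac\pi2\binom s2$. ∎

### B.3 Proof of the Upper Bounds in Theorem 4.5, Parts 1–3

In an eigenbasis of $W$, with eigenvalues $\lambda_i$,
$$\|G[M]\|_F^2=\sum_{i,j}\frac{\lambda_i+\lambda_j}2(2-\lambda_i-\lambda_j)^2m_{ij}^2\le\gamma^2\|M\|_F^2,\qquad\gamma^2=\frac{16}{27}.$$
Let $T_k$ be the symmetric matrix with $\mathrm{tr}(MT_k)=\langle G[M],G_k\rangle$ for all symmetric $M$. Then $\|T_k\|_F\le\gamma\|G_k\|_F$. If $x$ is supported on $[s]$, Lemma B.2 gives $x^\top T_sx\ge0$. Together with (B.4), this yields
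$$\dot\ell_x\le-\sum_{k<s}g_k\,x^\top T_kx,\qquad\sum_{k<s}\int_0^\infty g_k\|T_k\|_F\,dt\le\frac{\gamma\pi}2\binom s2. \tag{B.5}$$
Part 3 follows because $\gamma\pi/2<1.21$.

Let $\Xi=\mathrm{diag}(\xi_i)$ have independent uniform signs, independent of $U(0)$. If $U(t)$ is a training run, so is $\Xi U(t)$, and its loss at $\hat x$ equals the loss of $U(t)$ at $\Xi\hat x$. Under sign symmetry we may therefore replace $\hat x$ by $\Xi\hat x$. With $\mu_{s+1}=0$, write
$$\Xi\hat x\hat x^\top\Xi=M_0+M_\xi,\qquad M_0=\sum_{l\le s}(\mu_l^2-\mu_{l+1}^2)P_l,$$
where $M_\xi$ is the off-diagonal part and has mean zero. Thus
$$\mathbb E\,\ell_{\hat x}=\sum_{l\le s}(\mu_l^2-\mu_{l+1}^2)\,\mathbb EL_l. \tag{B.6}$$
Each $L_l$ is nonincreasing with values in $[0,l/2]$, which gives the bound in part 1.

For part 2, substitute $M_0+M_\xi$ into (B.5). By Lemma B.2,
$$-\sum_{k<s}g_k\,\mathrm{tr}(M_0T_k)\le\sum_{l<s}(\mu_{l+1}^2-\mu_l^2)_+\,(-\dot L_l).$$
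The right side is nonnegative and integrates to at most $\bar R$.

Given the run, the variable $Y=\mathrm{tr}(M_\xi T_k)=2\sum_{i<j\le s}\xi_i\xi_j\mu_i\mu_j(T_k)_{ij}$ has mean zero and second moment at most $2\max_p\mu_p^4\,\|T_k\|_F^2$. Hence
$$\mathbb E_\xi(-Y)_+=\tfrac12\mathbb E_\xi|Y|\le\tfrac1{\sqrt2}\max_p\mu_p^2\,\|T_k\|_F .$$
Part 2 follows from (B.5) and $\gamma\pi/(2\sqrt2)<0.86$. ∎

### B.4 Proof of Theorem 4.5, Part 4

Let $d=s$ and $0\prec W\prec I$. We separate the terms of (2.1) that contain $D$, and control the others through the leading blocks of $W$.

**Terms Containing $D$.** Put $J=\int_0^\infty\|AD^{1/2}\|_*\,dt$. We have
$$\|AD^{1/2}\|_*\le\|AD^{1/4}\|_F\|D^{1/4}\|_F\le\sqrt\kappa\,\mathrm{tr}(AD^{1/2})=\frac{\sqrt\kappa}2\frac d{dt}\mathrm{tr}\arcsin\sqrt W,$$
where the last step is (B.1). Hence $J\le\frac\pi4\sqrt\kappa\,s$.

Let $F_k=EP_kW+WP_kE$. Using $E^2=E-D$ in (2.1) gives
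$$-\frac d{dt}E^2=\sum_{k\le s}g_kF_k+Z+Z^\top,\qquad Z=(2E-W)AD+ADE .$$
Here $F_s=2D\succeq0$ and $\|Z\|\le3\|AD\|\le\frac32\|AD^{1/2}\|_*$. Therefore
$$R(x)\le\frac12\sum_{k<s}\int_0^\infty g_k\,|x^\top F_kx|\,dt+\frac32J\|x\|^2. \tag{B.7}$$

**A Bound for $F_k$.** Fix $k<s$ and split the coordinates after $k$:
$$W=\begin{pmatrix}B&C\\C^\top&*\end{pmatrix},\qquad A=\mathrm{diag}(A_1,A_2),\qquad x=(y,z).$$
Put $H=B-B^2\succ0$ and $Q_k=\mathrm{diag}(H^{1/2},\,C^\top H^{-1/2}C)$. The leading block of $D$ is $D_1=H-CC^\top$, so $0\preceq D_1\preceq H$.

We have $x^\top F_kx=2\langle(I-B)y-Cz,\,By+Cz\rangle$. Set $\zeta=H^{-1/2}Cz$, and work in an eigenbasis of $B$ with eigenvalues $\beta_i$ and $h_i=\beta_i(1-\beta_i)$. Then
$$x^\top F_kx=\sum_i\sqrt{h_i}\Big[2\sqrt{h_i}\,(y_i^2-\zeta_i^2)+(1-2\beta_i)\,2y_i\zeta_i\Big].$$
Since $4h_i+(1-2\beta_i)^2=1$, each bracket has absolute value at most $y_i^2+\zeta_i^2$. Thus
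$$|x^\top F_kx|\le x^\top Q_kx. \tag{B.8}$$

**A Potential for $Q_k$.** Let $\Phi_k=\mathrm{tr}\arcsin\sqrt B\in[0,\pi k/2]$. By (2.1),
$$\dot B=A_1B+BA_1-2BA_1B-2CA_2C^\top+A_1D_1+D_1A_1,$$
and so
$$\dot\Phi_k=\tfrac12\mathrm{tr}(H^{-1/2}\dot B)=\mathrm{tr}(A_1H^{1/2})-\mathrm{tr}(A_2C^\top H^{-1/2}C)+\mathrm{tr}(A_1D_1H^{-1/2}).$$
As $\|D_1^{1/2}H^{-1/2}\|\le1$, the last term has absolute value at most
$$\|A_1D_1^{1/2}\|_*=\|P_kAD^{1/2}\|_*\le\|AD^{1/2}\|_* .$$
Let $c_k=(a_k+a_{k+1})/2$ and $V_k=\mathrm{diag}(|a_i-c_k|)$. Since $\mathrm{tr}(C^\top H^{-1/2}C)\le\mathrm{tr}\,H^{1/2}$, the first two terms of $\dot\Phi_k$ sum to at least $\mathrm{tr}(V_kQ_k)$. Integrating gives
$$\int_0^\infty\mathrm{tr}(V_kQ_k)\,dt\le\frac\pi2s+J. \tag{B.9}$$

**Summation.** Because $Q_k\succeq0$, we have $x^\top Q_kx\le\mathrm{tr}(V_kQ_k)\,x^\top V_k^{-1}x$.

Fix $i$. For $k\ge i$ put $u_k=a_i-a_{k+1}$, so that $|a_i-c_k|\ge u_k/2$. We have $g_i/u_i=1$, and $g_k/u_k\le\log(u_k/u_{k-1})$ for $k>i$. Hence $\sum_{i\le k<s}g_k/|a_i-c_k|\le2\Lambda$. The same argument applies to $k<i$, and so $\sum_{k<s}g_kV_k^{-1}\preceq4\Lambda I$.

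Combining this with (B.7)–(B.9),
$$R(x)\le\Big[2\Lambda\Big(\frac\pi2s+J\Big)+\frac32J\Big]\|x\|^2\le\frac{15\pi}8\sqrt\kappa\,\Lambda s\|x\|^2\le6\sqrt\kappa\,\Lambda s\|x\|^2.\qquad∎$$

## C Theoretical Analysis of Cascades

### C.1 Two Standard Facts

We use the following results about smooth flows.

**Transversality criterion** (Palmer, 1984). Let an orbit join two hyperbolic equilibria. The unstable manifold of the first and the stable manifold of the second meet transversally along it if and only if the adjoint variational equation has no nonzero solution bounded on $\mathbb R$.

**Inclination lemma** (Palis and de Melo, 1982, Ch. 2, §7). Let a hyperbolic equilibrium have an unstable manifold of dimension $m$, and let $\mathcal B$ be a compact $m$-disc in that manifold. If an $m$-disc $\mathcal D$ meets the stable manifold transversally, then its images under the flow contain discs that converge to $\mathcal B$ in $C^1$ as time tends to infinity.

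### C.2 Training Runs Follow Cascades

**Lemma C.1 (Transversality).** *Let $d=s$, and view the equation for $W$ in (2.1) as a flow on all symmetric matrices. Every $P_S$ is hyperbolic, and every growth and exchange is a transverse connection.*

*Proof.* The variational equation along a solution $W$ is
$$\dot Y=A(2Y-WY-YW)+(2Y-WY-YW)A-2(WAY+YAW). \tag{C.1}$$
If $W=\mathrm{diag}(w_i)$, it decouples into $\dot y_{ij}=\rho_{ij}y_{ij}$, where
$$\rho_{ij}=(a_i+a_j)(2-w_i-w_j)-2(a_iw_i+a_jw_j).$$
At $P_S$ this rate is $2(a_i+a_j)$ if $i,j\notin S$, it is $-2(a_i+a_j)$ if $i,j\in S$, and it is $a_j-a_i$ if $i\in S$ and $j\notin S$. None vanishes, so $P_S$ is hyperbolic.

Suppose that along a connection, (C.1) is triangular in some moving orthonormal basis, with diagonal rates that have nonzero limits at $\pm\infty$. The adjoint system is then triangular too. Any nonzero solution of it has a nonzero component solving $\dot\psi=-\rho\psi$ for one of these rates. That component is bounded only if $\rho(-\infty)<0<\rho(+\infty)$. It therefore suffices to find a triangular form in which no rate goes from negative to positive.

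Along a growth the system is diagonal. Since $a_s$ is the smallest strength, only $\rho_{ss}$ has different signs at the two ends, and it goes from positive to negative.

Along an exchange $j\to j-1$, put $v^\perp=-\sin\theta\,e_j+\cos\theta\,e_{j-1}$. Let the columns of $O$ be a basis of the range of $W$ followed by a basis of its kernel. The first consists of $v$ and the $e_i$ with $i\in S\setminus\{j\}$. The second consists of $v^\perp$ and the $e_i$ with $i\notin S\cup\{j-1\}$. Since $\dot\theta=v^\top Av^\perp$,
$$O^\top WO=\begin{pmatrix}I&0\\0&0\end{pmatrix},\quad O^\top AO=\begin{pmatrix}A_1&K\\K^\top&A_0\end{pmatrix},\quad O^\top\dot O=\begin{pmatrix}0&-K\\K^\top&0\end{pmatrix},$$
with $A_1$ and $A_0$ diagonal. Index the blocks of $Z=O^\top YO$ by $1$ for the range and $0$ for the kernel. Then (C.1) becomes
$$\dot Z_{00}=2(A_0Z_{00}+Z_{00}A_0),\qquad\dot Z_{11}=-2(A_1Z_{11}+Z_{11}A_1),$$
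$$\dot Z_{10}=Z_{10}A_0-A_1Z_{10}+KZ_{00}-Z_{11}K .$$

This system is triangular. The rates in $Z_{00}$ are always positive, and those in $Z_{11}$ are always negative. A rate in $Z_{10}$ is an entry of $A_0$ minus an entry of $A_1$. The entries belonging to $v$ and $v^\perp$ stay in $[a_j,a_{j-1}]$, which contains no other strength. So only the rate of the pair $(v,v^\perp)$ changes sign. It equals $g_{j-1}\cos2\theta$ and goes from positive to negative. ∎

**Lemma C.2 (Following a Cascade).** *Let $X_0=0,X_1,\dots,X_m$ be distinct points of a cascade, listed in order, and let $0<\varepsilon<1$. There are times $0=t_0<\dots<t_m$ and a nonempty open set of initializations with $\|U(0)\|<\varepsilon$ such that $\|W(t_i)-X_i\|<\varepsilon$ for all $i$.*

*Proof.* First let $d=s$. Multiply the vector field by a positive function that equals $1$ near $\{0\preceq W\preceq I\}$ and makes the flow complete. This does not change its orbits.

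Let $z_0=0,\dots,z_N=I$ be the equilibria of the cascade. Choose a point $q_n$ on the connection from $z_{n-1}$ to $z_n$, and any neighborhood $\mathcal O_n$ of it. We construct discs $\mathcal D_n\subset\mathcal O_n$ that meet the stable manifold of $z_n$ transversally, and whose points have all passed through $\mathcal O_1,\dots,\mathcal O_{n-1}$ in order.

For $\mathcal D_1$, take a small ball around $q_1$. Given $\mathcal D_n$ with $n<N$, pass to a transverse subdisc whose dimension is that of the unstable manifold of $z_n$. Let $\mathcal B\subset\mathcal O_{n+1}$ be a disc around $q_{n+1}$ in that manifold. By Lemma C.1, $\mathcal B$ meets the stable manifold of $z_{n+1}$ transversally. By the inclination lemma, a late image of $\mathcal D_n$ contains a disc $C^1$-close to $\mathcal B$. Transverse intersections persist under such perturbations, so this disc can serve as $\mathcal D_{n+1}$.

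Thus some orbit visits all the $\mathcal O_n$ in order, with arbitrarily long times between visits. Add $I$ to the marked points, and move each marked point slightly along the cascade so that none is an equilibrium. If the $\mathcal O_n$ are small enough, continuous dependence makes the orbit pass as close as we wish to all marked points, in order.

Near $0$ this orbit has $W\prec I$, and near $I$ it has $W\succ0$. By Lemma B.1, $0\prec W\prec I$ throughout. Start the clock at the visit near $0$, chosen with $\|W\|<\varepsilon^2$, and take $U(0)=(W(0)^{1/2},\,0)$.

If $d>s$, append zero rows to this initialization. The required inequalities are strict and involve finitely many times, so they hold on an open set. ∎

### C.3 Proofs of the Remaining Claims

**Theorem 4.2.** At $P_S$ we have $2L_k=k-n_k(S)$, so Theorem 4.1 gives necessity.

For sufficiency, suppose $S\ne T$ and $n_k(S)\le n_k(T)$ for all $k$. Let $i$ be the least index with strict inequality. Then $i\notin S$. Let $k\le s$ be maximal with $\{i,\dots,k\}\cap S=\emptyset$. We have
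$$n_k(S)=n_i(S)<n_i(T)\le n_k(T).$$
If $k=s$, apply a growth. Otherwise $k+1\in S$, and we apply the exchange $k+1\to k$. Either move raises only $n_k$, so it preserves all the inequalities, and repeating the step leads from $S$ to $T$.

Doing this between consecutive sets, and then from $S_m$ to $[s]$, places the sequence on a cascade. Lemma C.2 completes the proof. ∎

**Sharpness in Theorem 4.3.** Fix a cascade and mark its equilibria. The loss $\ell_{e_k}$ rises from $0$ to $\frac12$ in each of the $k-1$ exchanges $k\to k-1$. Lemma C.2 then gives runs with every $R(e_k)$ arbitrarily close to $(k-1)/2$.

For the length, if $W=UU^\top$ and $W'=U'U'^\top$, the polar decomposition gives
$$\|U-U'\|_F^2\ge b(W,W')^2:=\mathrm{tr}\,W+\mathrm{tr}\,W'-2\|W^{1/2}W'^{1/2}\|_* .$$
The Bures distance $b$ is continuous. It equals $1$ between the ends of a growth, and $2\sin(\delta/2)$ between points of an exchange whose angles differ by $\delta$. Add marked points dividing each exchange into $n$ equal angles. Lemma C.2 gives runs whose length is at least
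$$s+\binom s2\,2n\sin\frac{\pi}{4n}$$
up to an arbitrarily small error. This tends to $s+\frac\pi2\binom s2$ as $n\to\infty$. ∎

**Theorem 4.4.** On a cascade, mark the equilibria and the extrema of (3.1) for each of the finitely many sign changes of $\hat x$. For each of these test points, an exchange $j\to j-1$ contains a rebound of height $\mu_j^2/2$ between marked points. At $\hat x$ itself, this rebound is preceded by a descent of height $\mu_{j-1}^2/2$. The last move of a cascade is a growth, which supplies the final descent. Lemma C.2 transfers these finitely many differences to an open set of runs. ∎

**Sharpness in Theorem 4.5, Part 1.** Take a run that passes close to the equilibria of a cascade, and randomize its row signs. By (B.6), the averaged test loss is $\sum_j\mu_j^2\ell_{e_j}$. Across an exchange $k+1\to k$ it changes by $\frac12(\mu_{k+1}^2-\mu_k^2)$, and there are $k$ such exchanges. Its total rebound can therefore be made arbitrarily close to $\bar R$. ∎

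## D Additional Discussions

**The Exact Rebound at a Composite Point.** For $x$ supported on $[s]$, cascades show that $\sup R(x)\ge\frac12\sum_j(j-1)x_j^2$. Theorem 4.3 gives equality when $x$ is a coordinate vector. We have not proved equality for other $x$. For individual runs with badly conditioned signals, our upper bound can exceed this lower bound by a factor of order $s$ even when all $|x_j|$ are equal.

**Future Directions.** The constructions involve finitely many times, so they persist for gradient descent with a small enough step size. Our upper bounds are proved only for gradient flow. Lemma B.2 also uses the specific form of the symmetric two-layer model, and we do not know whether untied or deeper networks have comparable budgets.
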